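# A SHORT PROOF OF THE RISK BOUND FOR COIFLET SMOOTHERS

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short, self-contained proof of the main theorem of Antoniadis (1994), which bounds the weighted integrated mean squared error of a coiflet regression estimator. The data are $N=2^n$ equally spaced observations, with uncorrelated errors of variance $\sigma^2$, of a function with Hölder smoothness $m>0$. For a continuous, compactly supported coiflet of order at least $m$, the estimator at resolution $j\le n$ is shown to have mean squared error $\mathcal O(2^{-2jm}+\sigma^2 2^{j-n})$, uniformly on compact subintervals of $(0,1)$. The original theorem follows by integration, and its third error term is not needed. The proof rests on one expansion of the projection kernel, one use of Taylor's formula and the Cauchy–Schwarz inequality.

*Key words and phrases:* Nonparametric regression, coiflets, projection kernel, linear smoothers, polynomial reproduction.

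## 1. Introduction

The aim of this note is to simplify the risk analysis of one of the earliest wavelet smoothers. Consider the fixed-design model

$$Y_k=g(k/N)+\epsilon_k,\qquad 0\le k\le N-1,\quad N=2^n, \tag{1.1}$$

in which $g$ is an unknown function on $[0,1]$ and the errors have mean $0$ and variance $\sigma^2$. Antoniadis (1994) treats the rescaled data as coiflet coefficients at level $n$ and projects onto a coarser level $j$. His main result, Theorem 3.1 of that paper, concerns i.i.d. errors, an $m$-smooth $g$, and an $r$-regular coiflet of order $L>m+1$ with Hölder exponent $\alpha$. It states that the integrated mean squared error, taken with a weight supported inside $(0,1)$, satisfies

$$R_N\le \mathcal O(2^{-2j\min([m],r)})+\mathcal O(2^{j-n})+\mathcal O(2^{j}2^{-2(n-j)(\alpha+1/2)}). \tag{1.2}$$

The original proof splits the error into an approximation error, a quadrature error and a stochastic error, and estimates each separately. This is still the usual approach. Johnstone and Silverman (2004, 2005) control the quadrature error for boundary-corrected coiflets, and Bourarach, Picard, Rivoirard and Roche (2026) use the three-way split for a coiflet estimator of a covariance kernel.

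We do not estimate the approximation and quadrature errors at all. Both vanish on polynomials of degree less than $L$, so the estimator is a local weighted average that reproduces these polynomials exactly. The weights are, up to a factor, the level-$n$ coefficients of the level-$j$ projection kernel, and so their sum of squares is known exactly. This one sum controls both the variance and the bias.

The ingredients are classical. Bounding the risk of a smoother through the locality, size and polynomial exactness of its weights is the standard method for local polynomial estimators; see Stone (1980) and Tsybakov (2009, Section 1.6). The projection kernel and its moments are treated by Meyer (1990) and by Härdle, Kerkyacharian, Picard and Tsybakov (1998, Chapter 8). Antoniadis, Grégoire and McKeague (1994) used this kernel for regression, with different weights. One-point quadrature with coiflets goes back to Beylkin, Coifman and Rokhlin (1991), and computing variances by orthogonality is routine since Donoho and Johnstone (1994). The contribution here is the short argument obtained by combining these ideas. No estimate from any of these works is used in it.

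Section 2 fixes the wavelet assumptions, and Section 3 states the results. Section 4 compares the argument with the usual one. All proofs are in Section 5.

## 2. A Brief Review of Coiflets

Let $\phi$ and $\psi$ be the scaling function and the wavelet of an orthonormal multiresolution analysis $(V_j)$ of $L^2(\mathbb R)$; see Daubechies (1992). Put $\phi_{j,k}(x)=2^{j/2}\phi(2^jx-k)$ and define $\psi_{j,k}$ likewise. Thus, for each $j$:

- $V_j\subset V_{j+1}$;
- $\{\phi_{j,k}:k\in\mathbb Z\}$ is an orthonormal basis of $V_j$;
- $\{\psi_{i,k}:i\ge j,\ k\in\mathbb Z\}$ is an orthonormal basis of $V_j^\perp$.

Throughout, $\phi$ and $\psi$ are real, continuous and supported in $[-A,A]$, where $A\ge1$. They form a *coiflet of order $L$*, which means that

$$\int p\,\phi=p(0),\qquad \int p\,\psi=0\qquad\text{for every polynomial } p \text{ of degree less than } L. \tag{2.1}$$

This is condition (2.5) of Antoniadis (1994). We write

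$$\Phi(x)=\sum_{\ell\in\mathbb Z}\phi^2(x-\ell),\qquad B=\sup_x\Phi(x)\le(2A+1)\|\phi\|_\infty^2 .$$

The orthogonal projection of $f\in L^2(\mathbb R)$ onto $V_j$ is $P_jf=\sum_\ell\langle f,\phi_{j,\ell}\rangle\phi_{j,\ell}$. The sum is locally finite, so $P_jf$ is continuous, and

$$(P_jf)(t)=\langle f,K\rangle,\qquad\text{where}\quad K=K_{j,t}=\sum_{\ell}\phi_{j,\ell}(t)\,\phi_{j,\ell}\in V_j . \tag{2.2}$$

## 3. Estimation of the Regression Curve

Let $m>0$, and let $q$ be the largest integer strictly less than $m$. Denote by $\mathcal F(m,H)$ the class of $q$ times continuously differentiable functions $g$ on $[0,1]$ such that

$$\max_{0\le i\le q}\|g^{(i)}\|_\infty\le H,\qquad |g^{(q)}(x)-g^{(q)}(y)|\le H|x-y|^{m-q}\quad(x,y\in[0,1]).$$

Every $m$-smooth function in the sense of Antoniadis (1994), restricted to $[0,1]$, lies in this class for some $H$, whether or not $m$ is an integer.

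For a resolution $0\le j\le n$, the estimator is

$$\hat g=P_j\hat f_n,\qquad \hat f_n=N^{-1/2}\sum_{k=0}^{N-1}Y_k\,\phi_{n,k}.$$

(A level $j>n$ gives the same estimator as $j=n$.) Its weighted risk is

$$R_N=\int_0^1E[\hat g(t)-g(t)]^2u(t)\,dt,$$

where $u\ge0$ is integrable and supported in $[\delta,1-\delta]$ for some $0<\delta\le 1/2$.

Set $h=2^{-j}$. By (2.2), the estimator is a weighted sum of the data:

$$\hat g(t)=\sum_{k=0}^{N-1}w_kY_k,\qquad w_k=N^{-1/2}\langle K,\phi_{n,k}\rangle . \tag{3.1}$$

We define $w_k$ by this formula for all $k\in\mathbb Z$. Let

$$I=\{k\in\mathbb Z:|k/N-t|\le3Ah\}.$$

Since $ANh\ge1$, this window has $|I|\le6ANh+1\le7ANh$ elements.

**Lemma 3.1.** *For $0\le j\le n$ and $t\in\mathbb R$:*

(a) *$w_k=0$ for $k\notin I$;*

(b) *$\sum_{k\in I} w_k^2=\Phi(2^jt)/(Nh)\le B/(Nh)$;*

(c) *$\sum_{k\in I} w_k\,p(k/N)=p(t)$ for every polynomial $p$ of degree less than $L$.*

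These three properties give the main result.

**Theorem 3.1.** *In model (1.1), let $g\in\mathcal F(m,H)$, and let the errors be uncorrelated with mean $0$ and variance $\sigma^2$. Let the coiflet be as in Section 2, with $L\ge m$. Then, for all $0\le j\le n$ and $t\in[\delta,1-\delta]$,*

$$E[\hat g(t)-g(t)]^2\le CH^2\,2^{-2jm}+B\sigma^2\,2^{j-n}, \tag{3.2}$$

*where $C=7e^2AB(3A/\delta)^{2m}$. Consequently,*

$$R_N\le\big(CH^2\,2^{-2jm}+B\sigma^2\,2^{j-n}\big)\int u. \tag{3.3}$$

The hypotheses of the original theorem imply these, and $\min([m],r)\le m$. Hence (3.3) contains (1.2) in full. The choice $j=[n/(2m+1)]$ gives $R_N=\mathcal O(N^{-2m/(2m+1)})$, the optimal rate of Stone (1982).

Antoniadis (1994) also considers pointwise limits. The following by-product of Lemma 3.1 plays no part in the proof of Theorem 3.1.

**Theorem 3.2.** *Assume in addition that the errors are i.i.d., with a fixed law and $\sigma>0$. Fix $t\in(0,1)$, and let $j=j(n)$ satisfy $j\to\infty$ and $n-j\to\infty$.*

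(a) *If $\sum_n2^{j(n)-n}<\infty$, then $\hat g(t)\to g(t)$ almost surely.*

(b) *With $s_n^2=\sigma^22^{j-n}\Phi(2^jt)$, the ratio $(\hat g(t)-E\hat g(t))/s_n$ converges in distribution to a standard normal variable. If also $(2m+1)j-n\to\infty$, then $E\hat g(t)$ may be replaced by $g(t)$.*

The proof shows that $Ns_n^2\ge\sigma^22^j/(7A)\to\infty$. Under these conditions $\sqrt N(\hat g(t)-g(t))$ is therefore not tight, so the normalization $\sqrt N$ printed in Theorem 3.2(b) of Antoniadis (1994) has to be changed.

## 4. Discussion

The shortest earlier route to (1.2) that we know is a streamlined form of the original proof. One extends $g$ to a compactly supported $m$-smooth function $f$, puts $\Pi_nf=N^{-1/2}\sum_{k\in\mathbb Z}f(k/N)\phi_{n,k}$, and writes

$$f-E\hat g=(f-P_jf)+P_j(P_nf-\Pi_nf)+P_j(\Pi_nf-E\hat f_n).$$

Apart from the extension, this route calls for four estimates.

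1. The first term needs a Jackson inequality. This is proved by a Taylor estimate of the wavelet coefficients, a count at each level and a sum over levels.
2. The second term needs a quadrature bound, which is proved by another Taylor estimate and another count.
3. The third term needs a support argument for the samples that fall outside the design.
4. The variance needs its own calculation. The original proof approximates the inner products $\langle\phi_{j,\ell},\phi_{n,k}\rangle$ by values of $\phi$ and proves a lemma on Riemann sums, which produces the last term of (1.2). Bessel's inequality shortens this step, but leaves the other three in place.

Carried out with care, that route also gives a two-term bound for $R_N$, so we claim no novelty for the rate.

In the proof below, the first two estimates are replaced by the identity in Lemma 3.1(c). Taylor's formula is then used once, and the resulting bound also covers the missing samples. The variance and the squared bias share the factor computed in Lemma 3.1(b), and both are bounded in the single display (5.3). There is no smooth extension, no estimate of a wavelet coefficient of $g$ and no geometric series. The conclusion is also pointwise, with explicit constants.

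Like the original theorem, ours concerns an equally spaced design and the interior of the interval. Uniform bounds up to the endpoints require a modified estimator, such as one based on the boundary coiflets of Johnstone and Silverman (2004).

## 5. Proofs

**Proof of Lemma 3.1.** Each nonzero term of $K$ is supported in an interval of length $2Ah$ containing $t$, so $K$ vanishes outside $[t-2Ah,t+2Ah]$. The function $\phi_{n,k}$ is supported within distance $A/N\le Ah$ of $k/N$. This proves (a).

Since $K\in V_j\subset V_n$, we have the two finite orthonormal expansions

$$\sum_\ell\phi_{j,\ell}(t)\,\phi_{j,\ell}\;=\;K\;=\;N^{1/2}\sum_{k\in I}w_k\,\phi_{n,k}. \tag{5.1}$$

Taking squared norms gives $\Phi(2^jt)/h=N\sum_{k\in I} w_k^2$, which is (b).

Now integrate (5.1) against $p$. By (2.1), $N^{1/2}\int p\,\phi_{n,k}=\int p((k+v)/N)\phi(v)\,dv=p(k/N)$. Therefore

$$\sum_{k\in I}w_k\,p(k/N)=\int pK=(P_jf)(t),\qquad\text{where } f=p\,\mathbf 1_{[t-3A,\,t+3A]}.$$

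In $L^2$ we have $f-P_jf=\sum_{i\ge j}\sum_\ell\langle f,\psi_{i,\ell}\rangle\psi_{i,\ell}$. Every term vanishes on $J=(t-A,t+A)$: if the support of $\psi_{i,\ell}$ meets $J$, then it lies in $[t-3A,t+3A]$, and $\langle f,\psi_{i,\ell}\rangle=\int p\,\psi_{i,\ell}=0$ by (2.1). Hence the continuous functions $P_jf$ and $p$ agree on $J$, and (c) follows. $\square$

**Proof of Theorem 3.1.** Let $G$ equal $g$ on $[0,1)$ and $0$ elsewhere. Let $p$ be the Taylor polynomial of $g$ at $t$, of degree $q<L$. Then

$$|G(x)-p(x)|\le eH\,(|x-t|/\delta)^m\qquad\text{for all }x\in\mathbb R. \tag{5.2}$$

Indeed, on $[0,1)$ Taylor's formula bounds the left side by $H|x-t|^m$. Elsewhere $s=|x-t|/\delta\ge1$, so that $|p(x)|\le H\sum_{i\le q}s^i/i!\le eHs^m$.

By (3.1) and Lemma 3.1(a) and (c), the bias of $\hat g(t)$ is $\sum_{k\in I}w_k\,(G-p)(k/N)$. Its variance is at most $\sigma^2\sum_{k\in I}w_k^2$. The Cauchy–Schwarz inequality, Lemma 3.1(b) and (5.2) now give

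$$\begin{aligned}
E[\hat g(t)-g(t)]^2&\le\Big(\sum_{k\in I}w_k^2\Big)\Big(\sigma^2+\sum_{k\in I}(G-p)^2(k/N)\Big)\\
&\le\frac{B}{Nh}\Big(\sigma^2+7ANh\cdot e^2H^2(3Ah/\delta)^{2m}\Big).
\end{aligned} \tag{5.3}$$

This is (3.2). Integrating against $u$ gives (3.3). $\square$

The main theorem is now proved. It remains to establish the by-product.

**Proof of Theorem 3.2.** Take $\delta=\min(t,1-t)$. For large $n$ we have $I\subset\{0,\dots,N-1\}$, so $Z_n=\hat g(t)-E\hat g(t)=\sum_{k\in I}w_k\epsilon_k$ has variance exactly $s_n^2$. By the preceding proof, the bias is $\mathcal O(h^m)$.

In case (a), $\sum_nEZ_n^2<\infty$. Thus $Z_n\to0$ almost surely, however the samples are realized on a common probability space. The bias also tends to zero.

For (b), Lemma 3.1(c) with $p=1$ gives $\sum w_k=1$, so $\sum w_k^2\ge1/|I|\ge1/(7ANh)$. The Cauchy–Schwarz inequality in (2.2) gives $|K|\le B/h$, whence $|w_k|\le B\|\phi\|_1/(Nh)$. It follows that

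$$a_n^2:=\max_k w_k^2\Big/\sum_k w_k^2=\mathcal O(2^{j-n})\to0 .$$

For each $\eta>0$, the Lindeberg sum for $Z_n/s_n$ is at most $\sigma^{-2}E[\epsilon_0^2\,\mathbf 1\{|\epsilon_0|>\eta\sigma/a_n\}]$, which tends to zero. This proves the normal limit. Finally, the squared bias divided by $s_n^2$ is $\mathcal O(Nh^{2m+1})=\mathcal O(2^{n-(2m+1)j})$, which gives the last assertion. $\square$
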